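# THE HILBERT PRODUCT KERNEL ESTIMATE IS UNIVERSALLY CONSISTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given i.i.d. random vectors $X_1,\ldots,X_n$ in $\mathbb R^d$ with density $f$, the Hilbert product kernel estimate is
$$f_n(x)=\frac{d!}{n}\sum_{i=1}^n\prod_{j=1}^d\frac1{2\log n\,|x_j-X_{ij}|}.$$
Devroye and Krzyżak proved that $f_n(x)\to f(x)$ in probability at almost all $x$ if $\int f\log^{d-1}(1+f)<\infty$ and all marginal densities satisfy similar conditions. We remove every one of these conditions. The estimate is consistent for all densities, and even in the presence of a singular component. Deleting its largest term makes it strongly consistent, again for all distributions. Without the deletion, its set of limit points is almost surely $[f(x),\infty]$ at almost all $x$ with $f(x)>0$. When $f\log\log(e+f)$ is locally integrable, we also obtain a stable limit law for $f_n$, and consistency of the product $k$-nearest neighbor estimate whenever $k\to\infty$ and $k/n\to0$.

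**Keywords and phrases.** Density estimation, Hilbert kernel, universal consistency, gamma semigroup, maximal inequality, trimmed sums, nearest neighbor estimate.

**2020 Mathematics Subject Classifications:** Primary 62G07. Secondary 42B25, 60F15.

## 1. Introduction.

This paper determines the densities for which the Hilbert product kernel estimate is pointwise consistent. The estimate has no smoothing factor and respects changes of location and scale in each coordinate. We show that these advantages cost nothing in universality.

Let $X,X_1,X_2,\ldots$ be i.i.d. with distribution $\mu$ on $\mathbb R^d$, and let $f$ be the density of the absolutely continuous part of $\mu$. "Almost all $x$" refers to Lebesgue measure $\lambda$. For a vector $z$ of any dimension, put $v(z)=\prod_j2|z_j|$. The estimate is
$$f_n(x)=\frac1{a_n}\sum_{i=1}^n\frac1{v(x-X_i)},\qquad a_n=\frac{n\log^dn}{d!},\quad n\ge2.$$

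Its predecessor, based on the radial kernel $1/\|z\|^d$, is weakly consistent almost everywhere for every density (Devroye and Krzyżak, 1999). The radial kernel has also been studied in regression, by Devroye, Györfi and Krzyżak (1998) and Mitra and Sire (2021). For the product kernel, the best result known to us is the following.

**THEOREM 1 (Devroye and Krzyżak, 2002).** *Suppose that $\mu$ has a density $f$, and that $\int g\log^{m-1}(1+g)<\infty$ for each $m$-dimensional marginal density $g$, $1\le m\le d$, including $g=f$. Then $f_n(x)\to f(x)$ in probability at almost all $x$.*

The logarithms come from the theorem of Jessen, Marcinkiewicz and Zygmund (1935) on differentiation along rectangles. That theorem does not extend to all densities: Saks (1935) constructed a density in the plane whose averages over shrinking rectangles are unbounded at almost every point. Devroye and Krzyżak state in their introduction that $f_n$ is not consistent for all densities when $d>1$. Their counterexamples, however, concern ordinary kernel estimates with bandwidths depending on $x$.

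Our main result, Theorem 2, shows that there is no counterexample for $f_n$. Saks' phenomenon involves choosing a bad rectangle at each point, whereas $f_n$ averages over all shapes of rectangles. To exploit this, we look at the moments $\mathbf E\,v(x-X)^{s-1}$ as $s\downarrow0$. Near the origin, the kernels $s^dv^{s-1}$ resemble products of gamma densities. These form a semigroup in the single parameter $s$, so the maximal ergodic theorem controls them on all of $L_1$. A Tauberian theorem then leads back to $f_n$. The device of dominating a kernel by time averages of a semigroup is familiar from Stein and Strömberg (1983), who used the heat semigroup for balls.

Sections 2 to 4 prove the main theorem. Section 5 estimates the measure of the sets $\{y:v(x-y)\le e^{-t}\}$. This gives the almost sure behavior of $f_n$ for every $\mu$ in Section 6. Section 7, on the limit law and on nearest neighbors, contains the only theorems of ours that need a condition on $\mu$.

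## 2. Sums of variables with heavy tails.

Let $W,W_1,W_2,\ldots$ be i.i.d. and nonnegative. Write
$$S_n=\sum_{i=1}^nW_i,\qquad S_n'=S_n-\max_{i\le n}W_i,\qquad \ell(t)=\mathbf E\min(W,t).$$
Throughout this section we assume that
$$\lim_{s\downarrow0}s^d\,\mathbf EW^{1-s}=c\in[0,\infty).\tag{1}$$
The two lemmas below belong to the classical theory of relative stability (Rogozin, 1971) and of lightly trimmed sums (Mori, 1977; Diamond and Vaaler, 1986). We prove them in the form needed here, which allows $c=0$.

**LEMMA S1.** *As $t\to\infty$,*
$$\ell(t)=(c/d!+o(1))\log^dt,\qquad t\,\mathbf P\{W>t\}=o(\log^dt).\tag{2}$$
*Moreover, $\mathbf E|S_n/a_n-c|^p\to0$ for every $0<p<1$.*

PROOF. Let $U(r)=\mathbf E\{WI_{1<W\le e^r}\}$. For $0<s<1$, the transform $\int e^{-sr}\,dU(r)$ differs from $\mathbf EW^{1-s}$ by at most one. Karamata's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.7.1) says that for a nondecreasing right-continuous $U$ vanishing on $(-\infty,0)$, the relation $s^d\int e^{-sr}\,dU(r)\to c\ge0$ as $s\downarrow0$ implies $U(r)/r^d\to c/d!$ as $r\to\infty$. Hence
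$$m(t)\stackrel{\rm def}{=}\mathbf E\{WI_{W\le t}\}=(c/d!+o(1))\log^dt.$$
In particular, $m(2t)-m(t)=o(\log^dt)$, and so
$$t\,\mathbf P\{W>t\}\le\sum_{j\ge0}2^{-j}\bigl(m(2^{j+1}t)-m(2^jt)\bigr)=o(\log^dt).$$
Since $\ell(t)=m(t)+t\,\mathbf P\{W>t\}$, this proves (2). It also gives
$$\mathbf E\min(W,t)^2=2\int_0^tu\,\mathbf P\{W>u\}\,du=o(t\log^dt).\tag{3}$$

As $\log a_n\sim\log n$, the sum $\sum_{i\le n}\min(W_i,a_n)$ has mean $(c+o(1))a_n$ and variance $o(a_n^2)$. It differs from $S_n$ with probability at most $n\mathbf P\{W>a_n\}=o(1)$. Thus $S_n/a_n\to c$ in probability.

Finally, uniformly over $u\ge1$ and large $n$,
$$\mathbf P\{S_n\ge ua_n\}\le\frac{n\,\ell(ua_n)}{ua_n}=O\left(\frac{(1+\log u)^d}{u}\right).$$
This gives uniform integrability of $(S_n/a_n)^p$ for $p<1$. □

**LEMMA S2.** *Assume also that $t\,\mathbf P\{W>t\}=O(\log^{d-7/8}t)$. Then, almost surely, $S_n'/a_n\to c$ and $\liminf S_n/a_n=c$. If $c>0$, the set of limit points of $S_n/a_n$ is almost surely $[c,\infty]$.*

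PROOF. Fix $q>1$, and put
$$n_j=\lceil q^j\rceil,\qquad b_j=n_j\log^{d-1/4}n_j,\qquad V_j(n)=\sum_{i\le n}\min(W_i,b_j).$$
The probability that at least two of $W_1,\ldots,W_{n_{j+1}}$ exceed $b_j$ is at most $(n_{j+1}\mathbf P\{W>b_j\})^2=O(j^{-5/4})$. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$V_j(n_j)-b_j\le S_n'\le V_j(n_{j+1}),\qquad n_j\le n\le n_{j+1}.$$

For $n\in\{n_j,n_{j+1}\}$, the mean of $V_j(n)/a_n$ tends to $c$ by (2). By the identity in (3) and the tail assumption, its variance is
$$O\bigl(n_jb_jj^{d-7/8}/a_{n_j}^2\bigr)=O(j^{-9/8}).$$
These variances are summable, so both ratios tend to $c$ almost surely. Since $b_j=o(a_{n_j})$ and $a_{n_{j+1}}/a_{n_j}\to q$, all limit points of $S_n'/a_n$ lie in $[c/q,cq]$. Letting $q\downarrow1$ along a sequence proves the first claim. The second follows because $S_n\ge S_n'$, and because a subsequence of $S_n/a_n$ tends to $c$ almost surely by Lemma S1.

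Now let $c>0$ and $u>0$. We have
$$\ell(ua_{n+1})-\ell(ua_n)\le u(a_{n+1}-a_n)\,\mathbf P\{W>ua_n\},$$
with $a_{n+1}-a_n=O(\log^dn)$. If $\sum_n\mathbf P\{W>ua_n\}$ were finite, Kronecker's lemma would give $\ell(ua_n)=o(\log^dn)$, contradicting (2). Hence $W_n>ua_n$ infinitely often, and $\limsup S_n/a_n=\infty$ almost surely. Each term of the sequence $S_n/a_n$ is at least $1-o(1)$ times the preceding one. On its infinitely many descents toward $c$, the sequence therefore visits every open subinterval of $(c,\infty)$ infinitely often. □

## 3. The gamma semigroup and a differentiation theorem.

We now establish (1) for $W=1/v(x-X)$. From here on, $C$ denotes constants depending only on $d$, and $\nu$ is a finite nonnegative Borel measure of total mass $\|\nu\|$. Nonnegative functions are identified with the measures having them as densities. Let $Q=[-1/2,1/2]^d$, and define the probability densities
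$$K_s(z)=s^dv(z)^{s-1}I_Q(z),\qquad0<s<1.$$
We use the same symbols in lower dimensions. Our tool is the following theorem (Dunford and Schwartz, 1958, Section VIII.7).

**LEMMA A1 (THE HOPF–DUNFORD–SCHWARTZ THEOREM).** *Let $(T_r)_{r\ge0}$ be a strongly continuous semigroup of positive linear operators on $L_1(\mathbb R^d)$ that increase neither the $L_1$ norm nor the $L_\infty$ norm. For integrable $g\ge0$ and $a>0$,*
$$\lambda\left\{\sup_{s>0}\frac1s\int_0^sT_rg\,dr>a\right\}\le\frac2a\int g.$$

**LEMMA A2.** *For all $\nu$ and $a>0$,*
$$\lambda\Bigl\{\sup_{0<s<1}K_s*\nu>a\Bigr\}\le C\|\nu\|/a.$$

PROOF. For $r>0$, consider the density
$$\gamma_r(z)=\prod_{j=1}^d\frac{z_j^{r-1}e^{-z_j}}{\Gamma(r)}I_{z_j>0}.$$
We have $\gamma_r*\gamma_{r'}=\gamma_{r+r'}$, and $\gamma_r$ converges weakly to the point mass at the origin as $r\downarrow0$. So Lemma A1 applies to $T_rg=\gamma_r*g$.

If $0<z_j\le1/2$ and $s/2\le r\le s<1$, then
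$$z_j^{r-1}\ge(2z_j)^{s-1},\qquad e^{-z_j}\ge\frac12,\qquad\frac1{\Gamma(r)}=\frac r{\Gamma(1+r)}\ge\frac s2.$$
Thus $\gamma_r\ge4^{-d}K_s$ on the open positive orthant, and on that orthant
$$K_s\le2\cdot4^d\,\frac1s\int_0^s\gamma_r\,dr.$$
The other orthants are handled by reflections of $\gamma_r$. Adding the $2^d$ resulting maximal functions proves the lemma when $\nu$ has a density.

For general $\nu$, let $\phi_m$ be the uniform density on $Q/m$. Since $K_s*\nu$ is integrable, Lebesgue's differentiation theorem gives $K_s*(\nu*\phi_m)\to K_s*\nu$ almost everywhere, simultaneously for all rational $s$. Fatou's lemma yields the bound for the supremum over rational $s$. This suffices, because $K_s\le2^dK_r$ when $s/2\le r\le s$. □

**LEMMA A3.** *Let $g$ be the density of the absolutely continuous part of $\nu$. At almost all $x$,*
$$\lim_{s\downarrow0}s^d\int v(x-y)^{s-1}\,\nu(dy)=g(x).$$

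PROOF. The kernel is infinite on the coordinate hyperplanes, so points far from $x$ need attention. Following Devroye and Krzyżak (2002), we control them through the marginals $\nu_J$, $J\subseteq\{1,\ldots,d\}$. By Lemma A2 in dimension $|J|$ and Fubini's theorem, almost all $x$ satisfy $\sup_sK_s*\nu_J(x_J)<\infty$ for every nonempty $J$.

Fix such an $x$ and $0<\delta\le1/2$. The points $y$ for which $\{j:|x_j-y_j|\le\delta\}=J$ contribute at most
$$(2\delta)^{-d}s^{d-|J|}\,(K_s*\nu_J)(x_J)$$
to the expression in the lemma. For $J=\emptyset$, the last factor is to be read as $\|\nu\|$. Summing over proper subsets $J$, we find that for almost all $x$ and every $\delta>0$,
$$s^d\int_{\|y-x\|_\infty>\delta}v(x-y)^{s-1}\,\nu(dy)=O(s).\tag{4}$$
It therefore remains to show that $K_s*\nu\to g$ almost everywhere.

Given $\epsilon>0$, write $\nu=h+\sigma+\rho$, where:

- $h\ge0$ is continuous with compact support, and $\int|g-h|<\epsilon$;
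- $\sigma$ is the restriction of the singular part of $\nu$ to a compact Lebesgue null set;
- $\rho$ is a signed measure of total variation less than $2\epsilon$.

The mass of $K_s$ on $[-\delta,\delta]^d$ is $(2\delta)^{sd}\to1$, so $K_s*h\to h$ everywhere. Almost every $x$ is at positive distance from the support of $\sigma$, so (4) applied to $\sigma$ gives $K_s*\sigma\to0$ almost everywhere. Consequently, almost everywhere,
$$\limsup_{s\downarrow0}|K_s*\nu-g|\le\sup_sK_s*|\rho|+|g-h|.$$
By Lemma A2 and Markov's inequality, the left side exceeds $a>0$ on a set of measure at most $C\epsilon/a$. Let $\epsilon\downarrow0$, and then $a\downarrow0$. □

## 4. Universal weak pointwise consistency.

Our main theorem now follows.

**THEOREM 2.** *Let $\mu$ be any distribution on $\mathbb R^d$, $d\ge1$, and let $f$ be the density of its absolutely continuous part. At almost all $x$,*
$$f_n(x)\to f(x)\quad\text{in probability},$$
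*and $\mathbf E|f_n(x)-f(x)|^p\to0$ for every $0<p<1$.*

PROOF. Put $W=1/v(x-X)$ and $W_i=1/v(x-X_i)$, so that $f_n(x)=S_n/a_n$. By Lemma A3 with $\nu=\mu$, condition (1) holds with $c=f(x)$ at almost all $x$. Apply Lemma S1. □

We keep this meaning of $W$ and $W_i$ in what follows.

NOTE. The range of $p$ is best possible, since (2) gives $\mathbf Ef_n(x)=\infty$ at almost all $x$ with $f(x)>0$. The theorem covers Saks' density, for which differentiation along rectangles fails almost everywhere. For $d\ge3$, it goes beyond Theorem 1 even among bounded densities. For example, the uniform density on the region of $\mathbb R^3$ under the graph of a bivariate density $g$ with $\int g\log(1+g)=\infty$ violates the marginal condition.

## 5. The measure of a hyperbolic cross.

Finer results require a better tail bound than (2). For $t\ge1$, define
$$H_t\nu(x)=\frac{(d-1)!\,e^t}{t^{d-1}}\,\nu\{y:v(x-y)\le e^{-t}\},$$
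and let $H_t^0\nu(x)$ be the same quantity with $y$ restricted to $x+Q$. We compare $H_t^0$ with a mixture of averages over nested rectangles, and combine the corresponding weak type bounds by truncation. This technique goes back to Stein and Weiss (1969); see also Calderón (1973) on starlike sets.

For $u\in[0,\infty)^d$, put
$$R_u=\{z:2|z_j|\le e^{1-u_j}\text{ for all }j\},\qquad A_u\nu(x)=\frac{\nu(x+R_u)}{\lambda(R_u)}.$$
Let $d\theta$ be the uniform probability measure on the simplex $\Sigma=\{\theta\in[0,1]^d:\sum_j\theta_j=1\}$. We claim that
$$H_t^0\nu(x)\le C\int_\Sigma A_{r\theta}\nu(x)\,d\theta,\qquad r=t+d-1.\tag{5}$$

Indeed, let $z\in Q$ and $v(z)\le e^{-t}$. There are $w_j\ge0$ with $\sum_jw_j=t$ and $2|z_j|\le e^{-w_j}$. For each $\eta\in\Sigma$, the vector with components $\theta_j=(w_j+1-\eta_j)/r$ belongs to $\Sigma$ and satisfies $z\in R_{r\theta}$. These vectors fill a subset of $\Sigma$ of probability $r^{1-d}$. As $\lambda(R_{r\theta})=e^{1-t}$ and $r\le dt$, Fubini's theorem gives (5).

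Set $M_\theta\nu=\sup_{r\ge0}A_{r\theta}\nu$. For fixed $\theta$, the rectangles $R_{r\theta}$ are symmetric and nested. If translates of two of them meet, the smaller lies in the concentric triple of the larger. The usual Vitali argument therefore gives
$$\lambda\{M_\theta\nu>a\}\le3^d\|\nu\|/a.\tag{6}$$

**LEMMA B1.** *For every $\nu$ and almost all $x$, as $t\to\infty$,*
$$H_t^0\nu(x)=O(t^\epsilon)\ \text{ for every }\epsilon>0,\qquad H_t\nu(x)-H_t^0\nu(x)\to0.$$

PROOF. Each $A_u\nu$ has integral $\|\nu\|$. Hence, at almost all $x$,
$$\sum_{u\in\{0,1,\ldots\}^d}(1+\|u\|_1)^{-d-1}A_u\nu(x)<\infty.$$
Rounding the coordinates of $u$ down gives $A_u\nu\le e^dA_{\lfloor u\rfloor}\nu$. Thus $\sup_\theta A_{r\theta}\nu(x)=O(r^{d+1})$ as $r\to\infty$.

Let $\alpha\in(0,1)$ be rational. By (6), the integral of $(M_\theta\nu)^{1-\alpha}$ over any fixed bounded set is bounded uniformly in $\theta$. Therefore $\int_\Sigma(M_\theta\nu(x))^{1-\alpha}\,d\theta<\infty$ at almost all $x$. By (5),
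$$H_t^0\nu(x)\le C\Bigl(\sup_\theta A_{r\theta}\nu(x)\Bigr)^\alpha\int_\Sigma(M_\theta\nu(x))^{1-\alpha}\,d\theta=O(t^{\alpha(d+1)}).$$
This proves the first claim.

Suppose that $v(x-y)\le e^{-t}$ and $y\notin x+Q$. Then $J=\{j:|x_j-y_j|\le1/2\}$ is nonempty and proper, and $v(x_J-y_J)\le e^{-t}$. By the first claim for $\nu_J$, at almost all $x$ the points $y$ with a given $J$ have measure
$$O(e^{-t}t^{|J|-1/2})=o(e^{-t}t^{d-1}).$$
Summing over $J$ proves the second claim. □

To obtain convergence of $H_t\mu$, we use two classical facts (Jessen, Marcinkiewicz and Zygmund, 1935; see de Guzmán, 1974, for this form of the inequality).

**LEMMA B2.** *For $g\ge0$ and $a>0$,*
$$\lambda\Bigl\{\sup_uA_ug>a\Bigr\}\le C\int\frac ga\Bigl(1+\log^+\frac ga\Bigr)^{d-1}.$$
*If $g$ is bounded, then at almost all $x$ the average of $|g-g(x)|$ over an axis-parallel rectangle centered at $x$ tends to zero with the diameter of the rectangle.*

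**LEMMA B3.** *If $\mu$ has a density $f$ and $f\log\log(e+f)$ is locally integrable, then $H_t\mu(x)\to f(x)$ at almost all $x$.*

PROOF. By Lemma B1, it suffices to treat $H_t^0f$. This operator is local, so we may assume that $f\log\log(e+f)$ is integrable. Observe that
$$\lambda\{z\in Q:v(z)\le e^{-t}\}=e^{-t}\sum_{j=0}^{d-1}\frac{t^j}{j!},$$
whence $H_t^01\to1$. For bounded $g$, apply (5) to $|g-g(x)|I_{x+Q}$. The diameter of $R_{r\theta}$ tends to zero for almost all $\theta$. Lemma B2 and bounded convergence thus show that $H_t^0g\to g$ almost everywhere.

Now write $f=\sum_{i\ge0}g_i$, where $g_0=fI_{f\le e}$ and
$$g_i=fI_{\exp(2^{i-1})<f\le\exp(2^i)},\qquad i\ge1.$$
Our assumption gives $\sum_ii\int g_i<\infty$. By Lemma B2,
$$\lambda\Bigl\{\sup_uA_ug_i>2^{id}\Bigr\}\le C2^{-id}(1+2^i)^{d-1}\int g_i.$$
These bounds are summable. Hence, at almost all $x$, we have $\sup_\theta M_\theta g_i(x)\le2^{id}$ for all large $i$. Define
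$$G_i(x)=\int_\Sigma\bigl(\min(M_\theta g_i(x),2^{id})-2^{-i}\bigr)_+\,d\theta.$$
By (6),
$$\int G_i\le3^d\Bigl(\int g_i\Bigr)\int_{2^{-i}}^{2^{id}}\frac{da}a\le Ci\int g_i,$$
so $\sum_iG_i(x)<\infty$ almost everywhere.

At almost all $x$, for all large $m$, the bounded function $\sum_{i\le m}g_i$ equals $f$ at $x$. The bounded case and (5) then give
$$\limsup_{t\to\infty}|H_t^0f(x)-f(x)|\le C\sum_{i>m}\bigl(2^{-i}+G_i(x)\bigr).$$
Let $m\to\infty$. □

## 6. Strong convergence after one deletion.

Devroye and Krzyżak (2002) assert that $f_n$ fails to converge almost surely at almost all points where $f$ is positive, and give a theorem for the uniform density on $[0,1]$. We confirm their assertion for every distribution, and show that a single term of the sum is responsible. Define
$$f_n'(x)=\frac1{a_n}\left(\sum_{i=1}^n\frac1{v(x-X_i)}-\max_{i\le n}\frac1{v(x-X_i)}\right).$$
This estimate has no tuning parameter, and it has the same invariance properties as $f_n$.

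**THEOREM 3.** *For every distribution $\mu$ and almost all $x$,*
$$f_n'(x)\to f(x)\qquad\text{and}\qquad\liminf_{n\to\infty}f_n(x)=f(x)$$
*almost surely. At almost all $x$ with $f(x)>0$, the set of limit points of $f_n(x)$ is almost surely $[f(x),\infty]$.*

PROOF. At almost all $x$, Lemma A3 gives (1) with $c=f(x)$, and Lemma B1 with $\epsilon=1/8$ gives $t\,\mathbf P\{W>t\}=O(\log^{d-7/8}t)$. Apply Lemma S2. □

## 7. A limit law and the product nearest neighbor estimate.

In this section we assume that
$$\mu\text{ has a density }f,\text{ and }f\log\log(e+f)\text{ is locally integrable}.\tag{7}$$
Then $W$ has no atoms, and Lemma B3 says that at almost all $x$,
$$\mathbf P\{W>t\}=(f(x)+o(1))\frac{\log^{d-1}t}{(d-1)!\,t},\qquad t\to\infty.\tag{8}$$
We first show that the random fluctuations of $f_n$ have exact order $1/\log n$ in every dimension. Let $Z$ be the stable random variable of index one defined by
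$$\log\mathbf Ee^{i\xi Z}=\int_0^\infty\psi_\xi(y)\frac{dy}{y^2},\qquad\psi_\xi(y)=e^{i\xi y}-1-i\xi\min(y,1).$$

**THEOREM 4.** *Assume (7). At almost all $x$ with $f(x)>0$, there are constants $\beta_n(x)\to f(x)$ such that*
$$\frac{\log n}{d\,f(x)}\bigl(f_n(x)-\beta_n(x)\bigr)\to Z\quad\text{in distribution}.$$

PROOF. We use the standard argument for domains of attraction. Put
$$c_n=\frac{f(x)\,n\log^{d-1}n}{(d-1)!},\qquad\beta_n(x)=\frac{n\,\ell(c_n)}{a_n},\qquad Y_n=\frac W{c_n}.$$
By (2), $\beta_n(x)\to f(x)$. By (8) and the identity in (3), for every $y>0$,
$$n\,\mathbf P\{Y_n>y\}\to1/y,\qquad n\,\mathbf E\min(Y_n,y)^2\to2y.$$
The function $\psi_\xi$ is bounded, continuous and $O(y^2)$ at the origin. It follows that $n\,\mathbf E\psi_\xi(Y_n)\to\log\mathbf Ee^{i\xi Z}$. Moreover,
$$\mathbf Ee^{i\xi Y_n}-1=i\xi\,\ell(c_n)/c_n+\mathbf E\psi_\xi(Y_n)=O(\log n/n).$$
Taking logarithms gives
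$$n\log\mathbf Ee^{i\xi Y_n}-i\xi n\,\ell(c_n)/c_n=n\,\mathbf E\psi_\xi(Y_n)+O(\log^2n/n).$$
Thus $(S_n-n\ell(c_n))/c_n\to Z$ in distribution. Since $a_n/c_n=\log n/(d\,f(x))$, this is the assertion. □

Let $W_{(k)}$ be the $k$-th largest of $W_1,\ldots,W_n$. The product nearest neighbor estimate of Devroye and Krzyżak (2002) can be written as
$$g_{k,n}(x)=\frac{W_{(k)}}{t_n},\qquad t_n=\frac n{k(d-1)!}\log^{d-1}\frac n{k(d-1)!}.$$
Their consistency theorem assumes $\int f\log^{d-1}(1+f)<\infty$, conditions on the marginals, $k\to\infty$ and $k=o(\log n)$. Relation (8) yields consistency in the full range of $k$, under the weaker condition (7).

**THEOREM 5.** *Assume (7), and let $k\to\infty$ and $k/n\to0$. At almost all $x$, $g_{k,n}(x)\to f(x)$ in probability. If also $k/\log n\to\infty$, the convergence is almost sure.*

PROOF. For $a>0$, let $N_a$ count the $i\le n$ with $W_i>at_n$. Then $g_{k,n}(x)>a$ if and only if $N_a\ge k$. Since $\log t_n\sim\log(n/k)\to\infty$, relation (8) shows that $N_a$ is binomial with mean $(f(x)/a+o(1))k$.

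By Chernoff's bounds, there is $\kappa=\kappa(a,x)>0$ such that, for large $n$, $\mathbf P\{N_a\ge k\}\le e^{-\kappa k}$ if $a>f(x)$, and $\mathbf P\{N_a<k\}\le e^{-\kappa k}$ if $a<f(x)$. These bounds tend to zero, and they are summable in $n$ when $k/\log n\to\infty$. □

NOTE. We do not know whether the iterated logarithm in (7) can be removed when $d\ge2$. Theorems 2 and 3 do not use it.
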